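# On the Rate of Convergence of the Gibbs Sampler in Exponential Families

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Rates of convergence are obtained for the two-block Gibbs sampler that alternates between the natural parameter and the sufficient statistic of a $d$-dimensional exponential family. The main bounds involve only the two marginal distributions. If one marginal is strongly log-concave with constant $\alpha$ and the other satisfies a Poincaré inequality with constant $C$, then the relaxation time $\tau$ obeys $\tau(\tau-1)\le C/\alpha$ in every dimension, and normal distributions attain equality. If both marginals are merely log-concave, convergence is geometric from every interior starting point, and the two covariance matrices determine $\tau$ to within a factor of order $d$ in either direction. The joint density need not be log-concave, smooth or compactly supported.

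*Keywords:* DATA AUGMENTATION; EXPONENTIAL FAMILY; GIBBS SAMPLER; LOG-CONCAVITY; MAXIMAL CORRELATION; RELAXATION TIME

### 1. INTRODUCTION

This paper asks how fast the Gibbs sampler converges when its conditionals are exponential families. Roberts and Polson (1994) proved geometric convergence for a hierarchical model of this kind with a compactly supported hyperparameter, and closed by asking for usable estimates of the rate. We show that, under convexity conditions, the rate is controlled by the marginal distributions of the two blocks, whatever the exponential family.

Section 2 treats the case in which one marginal is strongly log-concave and the other satisfies a Poincaré inequality. Theorem 1 shows that a normal model is the slowest one with given constants. When both marginals are strongly log-concave, theorem 2 gives the same sharp rate with an explicit bound from any interior starting point. In Section 3, theorem 3 shows that plain log-concavity of both marginals already forces geometric convergence, and bounds the relaxation time from both sides by second moments.

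Exact rates are known for special conjugate families (Diaconis *et al.*, 2008), and large-sample bounds for hierarchical models (Ascolani and Zanella, 2024). The general bounds of Ascolani *et al.* (2024) and Goyal *et al.* (2025) require regularity together with log-concavity or isoperimetry of the joint distribution. The standard estimate in our setting comes from the Cramér–Rao inequality; see Gopi *et al.* (2023) and Gu *et al.* (2026) for related samplers and bounds. Under the hypotheses of theorem 1 it gives $\tau-1\le C/\alpha$. Theorem 1 replaces this order by its square root.

The closest work concerns entropic optimal transport, where our kernel is the linearization of Sinkhorn's algorithm. Delalande (2022) and Chizat *et al.* (2024) assume bounded supports and obtain bounds involving their diameters. For a strongly log-concave marginal, Chiarini *et al.* (2024) reach the square-root order under an additional upper bound on the Hessian of the other negative log-density. The last two papers treat the full nonlinear iteration, which we do not. For the kernel itself we need neither bounded supports nor an upper Hessian bound.

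Our method plays the Cramér–Rao inequality against that of Brascamp and Lieb (1976). Chewi and Pooladian (2023) used this pair to bound conditional covariance matrices. Theorems 2 and 3 are discrete-time relatives of Kolesnikov's (2014) curvature bounds for transport between log-concave measures, and theorem 3 is in the spirit of Milman (2009).

The setting is as follows. Let $(X,Y)\in\mathbf R^d\times\mathbf R^d$ have marginals $\mu$ and $\nu$, neither concentrated on a hyperplane, and joint distribution

$$\pi(dx,dy)=\exp\{x\cdot y-\phi(x)-\psi(y)\}\,\mu(dx)\,\nu(dy). \tag{1.1}$$

In data augmentation, $X$ is the natural parameter, $\mu$ is its posterior and $Y$ is the sufficient statistic of the latent variables. We take the convex versions

$$\phi(x)=\log\int e^{x\cdot y-\psi(y)}\nu(dy),\qquad \psi(y)=\log\int e^{x\cdot y-\phi(x)}\mu(dx).$$

Let $\mathcal X$ and $\mathcal Y$ be the interiors of the convex hulls of the two supports. On these sets $\phi$ and $\psi$ are smooth, with $\nabla\phi(x)=E(Y|x)$ and positive definite Hessians

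$$A(x)=\nabla^2\phi(x)=\operatorname{cov}(Y|x),\qquad B(y)=\nabla^2\psi(y)=\operatorname{cov}(X|y).$$

One iteration of the sampler draws $Y^{(n)}$ given $X^{(n-1)}$, and then $X^{(n)}$ given $Y^{(n)}$. Write $Tf(y)=E\{f(X)|y\}$ and $Tg(x)=E\{g(Y)|x\}$. The kernel of $X^{(n)}$ is $K=T^2$, a non-negative self-adjoint operator on $L^2(\mu)$.

The *rate* $\rho$ is the norm of $K$ on functions of mean zero, which is the squared maximal correlation of $X$ and $Y$ (Liu *et al.*, 1994). The *relaxation time* $\tau=1/(1-\rho)$ is the least constant for which

$$\operatorname{var}f(X)\le\tau\,E\operatorname{var}\{f(X)|Y\} \tag{1.2}$$

holds for all bounded $f$. Exchanging $X$ and $Y$ does not change it. We use the same symbol for a measure and its Lebesgue density, and $f_n$ denotes the density of $X^{(n)}$.

### 2. STRONGLY LOG-CONCAVE CASE

For $\alpha\ge0$, call $\mu$ *$\alpha$-log-concave* if it has a density $e^{-V}$ with $V(x)-\alpha|x|^2/2$ convex. The value $V=\infty$ is allowed. Say that $\nu$ satisfies a *Poincaré inequality* with constant $C$ if

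$$\operatorname{var}g(Y)\le C\int|\nabla g|^2\,d\nu \tag{2.1}$$

for all bounded smooth $g$ with bounded gradient. For functions $f$ of $x$ and $g$ of $y$, put

$$\Gamma f=\nabla f^{\mathsf T}A^{-1}\nabla f,\qquad \Gamma g=\nabla g^{\mathsf T}B^{-1}\nabla g.$$

For positive definite $M$ we have $u^{\mathsf T}M^{-1}u=\max_w(2w\cdot u-w^{\mathsf T}Mw)$. Hence, for positive definite $M$ and $N$,

$$(u+v)^{\mathsf T}(M+N)^{-1}(u+v)\le u^{\mathsf T}M^{-1}u+v^{\mathsf T}N^{-1}v. \tag{2.2}$$

The matrix $A$ is both the Fisher information of $Y$ given $x$ and a lower bound for the curvature of the law of $X$ given $y$. The first lemma records these two roles. It also holds with the blocks exchanged.

*Lemma 1.*

(a) If $g$ is bounded and measurable, then $Tg$ is smooth in the interior of $\{\phi<\infty\}$, where

$$\nabla Tg(x)=\operatorname{cov}\{g(Y),Y|x\},\qquad \Gamma(Tg)(x)\le\operatorname{var}\{g(Y)|x\}.$$

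(b) If $\mu$ is $\alpha$-log-concave and $\psi(y)<\infty$, then

$$\operatorname{var}\{f(X)|y\}\le E\{\nabla f^{\mathsf T}(A+\alpha I)^{-1}\nabla f\,|\,y\}$$

for every locally Lipschitz, conditionally square integrable $f$ on $\mathcal X$.

*Proof.*

(a) Differentiate under the integral sign. For the inequality, maximize over $w$ in $\operatorname{var}(g|x)\ge2\operatorname{cov}(g,w\cdot Y|x)-\operatorname{var}(w\cdot Y|x)$.

(b) We use the Brascamp–Lieb inequality (see also Bobkov and Ledoux (2000)). Let a density on an open convex set be proportional to $e^{-H-H_0}$, with $H$ smooth, $\nabla^2H$ positive definite and $H_0$ convex. Then $\operatorname{var}f\le E\{\nabla f^{\mathsf T}(\nabla^2H)^{-1}\nabla f\}$. Non-smooth $H_0$ is covered by mollifying on compact convex subsets. Take $H=\phi+\alpha|x|^2/2$ and $H_0=V-\alpha|x|^2/2-x\cdot y$. □

The next lemma is the key step. Its right-hand side contains the square of $I-K$, whereas the Cramér–Rao bound gives only the first power.

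*Lemma 2.* If $\mu$ is $\alpha$-log-concave with $\alpha>0$, then for every bounded measurable $f$

$$\alpha\int|\nabla Tf|^2\,d\nu\le\int(f-Kf)^2\,d\mu .$$

*Proof.* The convex function $\phi$ has an affine minorant and $\mu$ has Gaussian tails, so $\psi$ is finite everywhere. Thus $g=Tf$ is smooth on $\mathbf R^d$. Put $h=Tg=Kf$.

Fix $y$ and let $w=\nabla g(y)=\operatorname{cov}(f,X|y)$. By lemma 1(b) and inequality (2.2),

$$\operatorname{var}(h+\alpha w\cdot X\,|\,y)\le E(\Gamma h|y)+\alpha|w|^2 .$$

Therefore

$$
\begin{aligned}
2\operatorname{cov}(f,h|y)+2\alpha|w|^2&=2\operatorname{cov}(f,\,h+\alpha w\cdot X\,|\,y)\\
&\le\operatorname{var}(f|y)+E(\Gamma h|y)+\alpha|w|^2 .
\end{aligned}
$$

Now integrate with respect to $\nu$. With inner products in $L^2(\mu)$,

$$E\operatorname{var}(f|Y)=\langle f,(I-K)f\rangle,\qquad E\operatorname{cov}(f,h|Y)=\langle f,(K-K^2)f\rangle .$$

Lemma 1(a) gives $E\,\Gamma h\le E\operatorname{var}(g|X)=\langle f,(K-K^2)f\rangle$. Hence

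$$\alpha\int|\nabla g|^2d\nu\le\langle f,(I-K)f\rangle-\langle f,(K-K^2)f\rangle=\langle f,(I-K)^2f\rangle. \qquad\square$$

*Theorem 1.* Suppose that one marginal of (1.1) is $\alpha$-log-concave with $\alpha>0$, and that the other satisfies a Poincaré inequality with constant $C$. Then $\rho<1$ and

$$\tau(\tau-1)\le C/\alpha .$$

In particular, $\tau\le1+\sqrt{C/\alpha}$. For all $d$, $\alpha$ and $C$, the displayed inequality is an equality when the marginals are $N(0,\alpha^{-1}I)$ and $N(0,CI)$.

*Proof.* By symmetry we may take $\mu$ to be the $\alpha$-log-concave marginal. Let $f$ be bounded with mean zero. Lemma 1(b), applied to linear functions, gives $B\le\alpha^{-1}I$, so $\nabla Tf$ is bounded. By inequality (2.1) and lemma 2,

$$\langle f,Kf\rangle=\operatorname{var}Tf(Y)\le(C/\alpha)\langle f,(I-K)^2f\rangle .$$

This extends by continuity to all $f\in L^2(\mu)$ of mean zero. Choose such functions of norm 1 with $\|Kf-\rho f\|\to0$. In the limit, $\rho\le(C/\alpha)(1-\rho)^2$. Thus $\rho<1$, and the bound follows because $\rho/(1-\rho)^2=\tau(\tau-1)$.

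For equality, take $d$ independent normal pairs with variances $1/\alpha$ and $C$ and correlation $c>0$. The coefficient of $x\cdot y$ in the log-density is 1 exactly when $c/(1-c^2)=\sqrt{C/\alpha}$. For this model $\rho=c^2$. □

The kernel $K$ has a positive density with respect to $\mu$, so the chain is irreducible and aperiodic. For such chains, $\rho<1$ implies geometric convergence in total variation from almost every starting point (Kontoyiannis and Meyn (2012), theorem 1.3).

Compact support, the assumption made by Roberts and Polson, can take the place of strong convexity.

*Corollary 1.* If $\mu$ is log-concave and supported in a ball of radius $R$, and $\nu$ satisfies inequality (2.1), then $\tau\le2+3R\sqrt C$.

*Proof.* Let $x_0$ be the centre of the ball. Multiply $\pi$ by $\exp\{-|x-x_0|^2/(2R^2)\}$ and normalize. The new distribution has the form (1.1), and its first marginal is $R^{-2}$-log-concave.

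The multiplier lies between $e^{-1/2}$ and 1. Variances and mean conditional variances are infima of integrals of squares, so the best constants in inequalities (1.2) and (2.1) change by factors of at most $e^{1/2}$. Theorem 1 now gives $\tau\le e^{1/2}(1+e^{1/4}R\sqrt C)$. □

When both marginals are strongly log-concave, the argument can be made pointwise. Write $\bar x=EX$.

*Theorem 2.* Let $\mu$ be $\alpha$-log-concave and $\nu$ be $\beta$-log-concave, with $\alpha,\beta>0$. Let $\lambda\in(0,1)$ solve $(1-\lambda)^2=\alpha\beta\lambda$, so that $\lambda$ is the rate of the corresponding normal model. Then, for $X^{(0)}=x\in\mathcal X$ and $n\ge1$,

$$\|f_n-\mu\|_1\le\Big\{\Big(\frac1{\alpha\beta}+\frac12\Big)\big(\alpha|x-\bar x|^2+d\big)\Big\}^{1/2}\lambda^{\,n-1/2}.$$

*Proof.* Put $\Lambda f=\nabla f^{\mathsf T}(A+\alpha I/2)^{-1}\nabla f$ on $\mathcal X$, and $\Lambda g=\nabla g^{\mathsf T}(B+\beta I/2)^{-1}\nabla g$ on $\mathcal Y$. We claim that, for bounded smooth $f$ on either space,

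$$\Lambda(Tf)\le\lambda\,T(\Lambda f). \tag{2.3}$$

By symmetry, take $f$ on $\mathcal X$. Fix $y$, and write $v=\nabla Tf(y)$ and $B=B(y)$. For any vectors $s$ and $w$,

$$2w\cdot(v+Bs)-w^{\mathsf T}Bw\le\operatorname{var}(f+s\cdot X\,|\,y)\le T(\Lambda f)(y)+2|s|^2/\alpha .$$

The first inequality is the one used to prove lemma 1(a). The second follows from lemma 1(b) and inequality (2.2). Taking $s=\alpha Bw/2$ gives

$$T(\Lambda f)(y)\ge2w\cdot v-w^{\mathsf T}(B-\alpha B^2/2)w .$$

For $b\ge0$ we have $(1-\lambda)b=b\sqrt{\alpha\beta\lambda}\le\alpha b^2/2+\lambda\beta/2$. Hence $B-\alpha B^2/2\le\lambda(B+\beta I/2)$. Substituting this and maximizing over $w$ proves inequality (2.3).

Now let $f$ be measurable with $|f|\le1$. Lemma 1(a) gives $\Lambda(Tf)\le1$, so $\Lambda(K^nf)\le\lambda^{2n-1}$. Since $A\le\beta^{-1}I$,

$$|\nabla K^nf|^2\le(1/\beta+\alpha/2)\lambda^{2n-1}.$$

The Brascamp–Lieb inequality for $\mu$ gives $E|x-X|^2\le|x-\bar x|^2+d/\alpha$. Together these bound $|K^nf(x)-Ef(X)|$ by the stated quantity. Take the supremum over $f$. □

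### 3. LOG-CONCAVE CASE

We now drop strong convexity. Log-concavity of $\mu$ alone identifies the relaxation time to within one iteration.

*Lemma 3.* Suppose that $\mu$ is log-concave. Let $C_A\le\infty$ be the least constant such that $\operatorname{var}f(X)\le C_A\,E\,\Gamma f(X)$ for all bounded locally Lipschitz $f$ on $\mathcal X$. Then $C_A\le\tau\le1+C_A$.

*Proof.* The lower bound follows from inequality (1.2) and lemma 1(b). For bounded $g$, lemma 1(a) gives

$$\operatorname{var}g(Y)=E\operatorname{var}(g|X)+\operatorname{var}Tg(X)\le(1+C_A)\,E\operatorname{var}(g|X). \qquad\square$$

*Remark 1.* Some condition on the second marginal is needed to make $\tau$ finite. Let $X\sim N(0,1)$ and let $Y$ given $x$ be Poisson with mean $e^x$, so that $A(x)=e^x$. For $f(x)=\min\{(x-t)_+,1\}$ we have $E\,\Gamma f\le e^{-t}P(X>t)$. For large $t$, however, $\operatorname{var}f$ is at least a constant multiple of $t^{-2}P(X>t)$. Hence $\tau=\infty$.

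From here until the examples, assume that both $\mu$ and $\nu$ are log-concave. Define

$$J=\operatorname{tr}\operatorname{cov}(X,Y),\qquad \Delta(x)=(x-\bar x)\cdot\{\nabla\phi(x)-\nabla\phi(\bar x)\},$$

so that $J=E\Delta(X)\in(0,\infty)$. We group the iterations into runs of length $m$, and set

$$m=\lceil288J\rceil,\qquad Q=K^m,\qquad \Gamma^*=2m\,\Gamma .$$

The following is a discrete form of the local Poincaré inequalities for diffusions of non-negative curvature (Bakry *et al.*, 2014).

*Lemma 4.* For bounded locally Lipschitz $f$ on $\mathcal X$,

$$\Gamma^*(Qf)\le Q(f^2)-(Qf)^2\le Q(\Gamma^*f).$$

The first inequality holds for all bounded measurable $f$.

*Proof.* Write $\mathcal Vf=T(f^2)-(Tf)^2$. On either space, lemma 1 gives $\Gamma(Tf)\le\mathcal Vf\le T(\Gamma f)$. By telescoping,

$$Q(f^2)-(Qf)^2=\sum_{j=0}^{2m-1}T^j\,\mathcal V(T^{2m-1-j}f).$$

Repeated use of the one-step inequalities places each term between $\Gamma(Qf)$ and $Q(\Gamma f)$. The lower bound uses no derivative of $f$. □

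Give $\mathcal X$ the Riemannian metric $A/(2m)$, in which $(\Gamma^*f)^{1/2}$ is the length of the gradient of $f$. Let $r(x)$ be the distance from $\bar x$ to $x$. Then $r$ is locally Lipschitz and $\Gamma^*r\le1$ almost everywhere. The Cauchy–Schwarz inequality along the straight segment gives

$$r(x)^2\le\Delta(x)/(2m),\qquad\text{so that}\qquad Er(X)^2\le1/24^2. \tag{3.1}$$

We next show that $r$ is a drift function. The reason is that $Qr$ has slope at most 1 everywhere and a much smaller slope near $\bar x$, and every path from $\bar x$ must cross that region.

*Lemma 5.* On $\mathcal X$,

(a) $Q(r^2)\le(r+\tfrac1{12})^2$,

(b) $Qr\le\max(\tfrac14,\,r-\tfrac14)$, and

(c) $Q(e^{\theta r})\le\exp(\theta\,Qr+\theta^2)$ for $0<\theta\le1$.

*Proof.* We work with $u=\min(r,L)$ and then let $L\to\infty$ by monotone convergence.

(a) Put $s=\{Q(u^2)\}^{1/2}$, which is smooth and positive. Lemma 4 gives $\Gamma^*(s^2)\le Q\{\Gamma^*(u^2)\}\le4s^2$, so $\Gamma^*s\le1$. Hence $|s(x)-s(\bar x)|\le r(x)$. By invariance of $\mu$ and inequality (3.1), $s(\bar x)\le Es(X)+Er(X)\le\frac1{12}$. Thus $s\le r+\frac1{12}$.

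(b) By lemma 4 and part (a), $\{\Gamma^*(Qu)\}^{1/2}\le\min(1,r+\frac1{12})$. Also $Qu(\bar x)\le s(\bar x)\le\frac1{12}$. On a path from $\bar x$, the point at arc length $t$ has $r\le t$. Integrating along paths whose lengths tend to $r(x)$, we obtain

$$Qu(x)\le\tfrac1{12}+\int_0^{r(x)}\min(1,t+\tfrac1{12})\,dt .$$

The right-hand side increases with $r(x)$, equals $\frac14$ at $r(x)=\frac12$, and has slope at most 1.

(c) We use the iteration of Aida and Stroock (1994). Fix $x$ and let $\ell(\theta)=\log Q(e^{\theta u})(x)$. The second inequality of lemma 4, applied to $e^{\theta u/2}$, gives

$$\ell(\theta)\le2\ell(\theta/2)-\log(1-\theta^2/4)\le2\ell(\theta/2)+\theta^2/2 .$$

Hence $\ell(\theta)\le2^j\ell(\theta/2^j)+\theta^2$ for every $j$, and $2^j\ell(\theta/2^j)\to\theta\,Qu(x)$. □

*Lemma 6.* Let $W=e^{r/16}$. If $f$ is bounded and smooth with $\Gamma^*f\le W$, then $\Gamma^*(Qf)\le e^{-1/100}W$.

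*Proof.* Where $r\ge\frac12$, lemmas 4 and 5 give

$$\Gamma^*(Qf)\le QW\le W\exp(-\tfrac1{64}+\tfrac1{256})\le e^{-1/100}W .$$

For the other points, first integrate along paths as before to get

$$|f-f(\bar x)|\le re^{r/32}\quad\text{on }\mathcal X. \tag{3.2}$$

Since $e^z\le1+ze^z$ and $r^3e^{r/16}\le2e^r$, we have $r^2e^{r/16}\le r^2+e^r/8$. Where $r\le\frac12$, lemma 5 therefore gives

$$Q(r^2e^{r/16})\le(\tfrac7{12})^2+\tfrac18e^{5/4}<0.8 . \tag{3.3}$$

At these points lemma 4 yields $\Gamma^*(Qf)\le Q[\{f-f(\bar x)\}^2]<0.8<e^{-1/100}W$. □

For the lower bound on $\tau$ we use two facts about a log-concave real variable $Z$ with mean 0 and variance 1. Its density is at most 1, and $P(Z\ge0)\ge1/e$ (Lovász and Vempala (2007), section 5). Consequently

$$P(Z\ge\tfrac19)>\tfrac14,\qquad P(Z\le-\tfrac19)>\tfrac14 . \tag{3.4}$$

*Lemma 7.* Suppose that $\nu$ has mean 0 and covariance $I$. For a unit vector $v$, put $\hat\nu(z)=\sup_t\nu(z+tv)$ for $z\perp v$. Then $\int_{v^\perp}\hat\nu\le144d$.

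*Proof.* Use the upper semicontinuous version of the density, with maximum $M$ at $y_*$. By log-concavity,

$$\int\{M\nu(y)\}^{1/2}dy\le\int\nu\{(y+y_*)/2\}\,dy=2^d .$$

The complement of the closed convex set $S=\{\nu\ge64^{-d}M\}$ therefore has probability at most $8^{-d}2^d\le\frac14$. It follows that $S$ contains the ball of radius $\frac19$ about 0, since otherwise a separating half-space would contradict inequality (3.4).

Put $s=1/(2d)$. For all $y$ and all $|t|\le\frac19$,

$$\nu\{(1-s)y+stv\}\ge\nu(y)^{1-s}(64^{-d}M)^s\ge\nu(y)/8 .$$

The integral of $\nu$ over the line $(1-s)z+\mathbf Rv$ is thus at least $s\hat\nu(z)/36$. Integrating over $z$ gives $1\ge(1-s)^{d-1}(s/36)\int\hat\nu$. Finally, $(1-s)^{d-1}\ge\frac12$. □

*Theorem 3.* Suppose that both marginals of (1.1) are log-concave. Then the Gibbs sampler converges geometrically from every $X^{(0)}=x\in\mathcal X$: for $n\ge1$,

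$$\|f_n-\mu\|_1\le204\exp\Big[\Big\{\frac{\Delta(x)}{2m}\Big\}^{1/2}-\frac n{200m}\Big],\qquad m=\lceil288J\rceil . \tag{3.5}$$

Moreover, let $\kappa$ be the square root of the largest eigenvalue of $\operatorname{cov}(X)\operatorname{cov}(Y)$. Then

$$\max(1,\,10^{-5}\kappa/d)\le\tau\le10^5(1+J)\le10^5(1+d\kappa).$$

*Proof.* Let $f$ be measurable with $|f|\le1$, and put $u_j=Q^{j+1}f$. Lemma 4 gives $\Gamma^*u_0\le1\le W$, so lemma 6 gives $\Gamma^*u_j\le e^{-j/100}W$. By inequality (3.2),

$$|u_j-u_j(\bar x)|\le e^{-j/200}\,re^{r/32}.$$

Apply $Q$ at $\bar x$ and use inequality (3.3) to obtain $|u_{j+1}(\bar x)-u_j(\bar x)|\le e^{-j/200}$. Thus $u_j$ converges pointwise to a constant. By invariance and bounded convergence, that constant is $Ef(X)$. Summing the geometric series,

$$|u_j-Ef(X)|\le(201+re^{r/32})\,e^{-j/200}\le201\,e^{r-j/200}.$$

For $n\ge m$, write $n=(j+1)m+i$ with $0\le i<m$, and apply this bound to $K^if$. Since $j>n/m-2$, inequality (3.5) follows from inequality (3.1). For $n<m$ its right-hand side exceeds 2, so it holds trivially.

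Next let $f$ be bounded with compact support in $\mathcal X$, and let $\tilde f=f-Ef(X)$. By inequality (3.5),

$$\langle\tilde f,K^n\tilde f\rangle=\langle f,K^nf-Ef(X)\rangle=O(e^{-n/(200m)}).$$

The spectral measure of $\tilde f$ is therefore supported in $[0,e^{-1/(200m)}]$. These functions are dense among those of mean zero, so $\rho\le e^{-1/(200m)}$. Hence $\tau\le1+200m\le10^5(1+J)$.

For the remaining inequalities, let $\Sigma=\operatorname{cov}(Y)$ and replace $(X,Y)$ by $(\Sigma^{1/2}(X-EX),\,\Sigma^{-1/2}(Y-EY))$. This preserves the form (1.1) and the numbers $\tau$, $J$ and $\kappa$. Now $\operatorname{cov}(Y)=I$ and $\operatorname{cov}(X)$ has largest eigenvalue $\kappa^2$. The Cauchy–Schwarz inequality gives $J\le d\kappa$.

Choose a unit vector $v$ with $\operatorname{var}(v\cdot X)=\kappa^2$, and let $f(x)$ be $v\cdot x/\kappa$ truncated to $[-1,1]$. By inequality (3.4),

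$$\operatorname{var}f(X)\ge\tfrac1{16}(\tfrac29)^2=\tfrac1{324}.$$

Since $f$ is a non-decreasing function of $v\cdot x$ with slope at most $1/\kappa$,

$$\kappa\operatorname{var}(f|y)\le\operatorname{cov}(f,v\cdot X|y)=v\cdot\nabla Tf(y).$$

As $|Tf|\le1$, this non-negative derivative has integral at most 2 along each chord of $\mathcal Y$ parallel to $v$. Lemma 7 then gives $\kappa\,E\operatorname{var}(f|Y)\le288d$. By inequality (1.2), $\tau\ge\kappa/(324\times288\,d)\ge10^{-5}\kappa/d$. □

#### 3.1. Examples

First consider models specified through their marginals. For log-concave $\mu$ and $\nu$ and any $\epsilon>0$, there is a distribution with these marginals and density

$$\exp\{x\cdot y/\epsilon-\phi(x)-\psi(y)\}$$

with respect to $\mu\times\nu$ (Rüschendorf and Thomsen, 1993). It is the entropic optimal transport plan, and rescaling $Y$ puts it in the form (1.1). Theorem 3 shows that its Gibbs sampler is geometrically convergent for every $\epsilon$, and that $\tau$ has exact order $1/\epsilon$ as $\epsilon\to0$. The joint law need not be log-concave. For uniform marginals on $(0,1)$ and $\epsilon=1$, its log-density has Hessian determinant $AB-1<0$.

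If $\mu$ and $\nu$ are standard normal laws restricted to arbitrary open convex sets, both are 1-log-concave and satisfy inequality (2.1) with $C=1$. Theorem 1 then gives $\tau\le1+1/\epsilon$, whatever the sets and the dimension. The Cramér–Rao bound gives $1+1/\epsilon^2$.

Next consider the hierarchical model of Roberts and Polson (1994), with

$$p(z_i|\theta_i)=\exp\{z_i\theta_i-a(\theta_i)\},\qquad p(\theta_i|x)\propto\exp\{x\theta_i-a_0a(\theta_i)\},\qquad 1\le i\le k,$$

and hyperprior $h(x)$. The $\theta_i$ are conditionally independent given $x$. Hence $X$ and $Y=\sum\theta_i$ evolve by the two-block sampler for a distribution of the form (1.1), and

$$A(x)=\sum_i\operatorname{var}(\theta_i|x,z_i).$$

Here $\nu$ need not be log-concave, but lemma 3 applies whenever the posterior $\mu$ is. Let $F$ be its distribution function and $x_*$ its median, and put

$$H=\max\Big[\sup_{x<x_*}F(x)\int_x^{x_*}\frac{A(t)}{\mu(t)}dt,\ \ \sup_{x>x_*}\{1-F(x)\}\int_{x_*}^x\frac{A(t)}{\mu(t)}dt\Big],$$

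with suprema over $\mathcal X$. Muckenhoupt's (1972) inequality, applied on each side of the median, gives $H/2\le C_A\le4H$. Thus

$$H/2\le\tau\le1+4H,$$

with constants free of $k$ and of the data.

For Poisson counts, $a(\theta)=e^\theta$ and $a_0>0$, and

$$\mu(x)\propto h(x)\Big(\frac{a_0}{1+a_0}\Big)^{kx}\prod_{i=1}^k\prod_{j=0}^{z_i-1}(x+j),\qquad x>0 .$$

This is log-concave whenever $h$ is log-concave and the posterior is proper. The function $A$ is a sum of trigamma values and satisfies $A(x)\le k(x^{-1}+x^{-2})$.

The second supremum in $H$ is finite, because $A$ is bounded above the median and $\mu$ has increasing hazard rate. For the first, unimodality gives $F(x)\le cx\mu(t)$ for $x\le t\le x_*$, where $c=\sup\mu/\mu(x_*)$, and $x\int_x^{x_*}A$ is bounded. Hence $\tau<\infty$ for all data and all such hyperpriors, including the flat one on $(0,\infty)$.

### 4. CONCLUSION

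For two-block samplers of the form (1.1), the marginals carry much of the information about the rate. Strong log-concavity of one and a Poincaré inequality for the other give the best possible bound, independent of dimension. Log-concavity of both guarantees geometric convergence and, in fixed dimension, reduces the order of the relaxation time to a calculation of covariances.

Several limitations remain. The constants in theorem 3 are generous, and we do not know whether its factors of $d$ are necessary. The three theorems exclude discrete sufficient statistics, and their hypothesis on the law of the statistic can be hard to verify in a given posterior. Lemma 3 has neither restriction, but leaves a weighted Poincaré constant to be evaluated. Samplers with three or more interacting blocks are not covered.
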